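# A LOGARITHMIC THRESHOLD FOR KNAPSACK PROBLEMS WITH A SUM-OF-SQUARES CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power allocation in alternating current systems leads to a Knapsack problem whose constraint is a sum of two squares. Nguyen gave a polynomial-time approximation scheme (PTAS) for its unbounded version and asked for an extension to more squares. We determine how far such an extension can go when the $n$ demand vectors have pairwise nonnegative inner products. For $r$ squares and an instance $\mathcal I$, we compute a $(1-\epsilon)$-approximate solution in time $2^{O(r\log^2(2/\epsilon))}|\mathcal I|^{O(1/\epsilon)}$. This is a PTAS for $r=O(\log n)$. Under the Exponential Time Hypothesis this range is optimal: if $\psi$ is computable, nondecreasing and unbounded, then with $\psi(n)\log n$ squares no polynomial-time algorithm has a constant ratio above $(\sqrt5-1)/2$. That ratio is known to be achievable for any number of squares. Both results hold for unbounded and for binary variables.

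**Keywords.** Complex-demand Knapsack, quadratic constraint, approximation scheme, Exponential Time Hypothesis.

## 1. INTRODUCTION

### 1.1. Motivation and problem model

In an alternating current system, a demand is a vector in the plane, and the capacity limits the Euclidean length of the total demand served. Nguyen [15] studied the resulting profit maximization problem, called PACKING, for demands in the first quadrant that may be served any number of times. That paper gives a PTAS and leaves open its extension to constraints with more than two squares. Such constraints also occur in gas pipelines, with one square per pipe, and in processor speed scaling, with one square per core [13]. In these applications the number of squares grows with the system.

We consider the following problem.

$$r\text{-PACKING}\qquad \max\ \sum_{k=1}^n u_kx_k \tag{1}$$

$$\text{subject to}\quad \sum_{i=1}^r\Big(\sum_{k=1}^n d_{ki}x_k\Big)^2\le C^2, \tag{2}$$

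$$x\in\mathbb Z_+^n. \tag{3}$$

Here $C\in\mathbb Z_+$, and item $k$ has a profit $u_k\in\mathbb Z_+$ and a nonzero demand $d_k\in\mathbb Z^r$. The number $r$ is part of the input. In the *binary version*, (3) is replaced by $x\in\{0,1\}^n$. We always assume that

$$d_k\cdot d_l\ge 0\qquad\text{for all }k,l. \tag{4}$$

For $r=2$, condition (4) says that phases differ by at most $\pi/2$, which is the setting of [15] up to a rotation. For larger $r$, it covers all nonnegative demands, as well as families that cannot be rotated into the nonnegative orthant. Some condition of this kind is needed. With arbitrary signs, $r=1$ and $C=0$, deciding whether the binary version has a nonzero feasible solution is a form of Subset Sum.

### 1.2. Related work

The binary problem with two squares appears in Woeginger [20], who showed that it has no fully polynomial scheme unless $P=NP$. Yu and Chau [21] connected it with power allocation, and Chau, Elbassioni and Khonji [3] found a PTAS.

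Elbassioni and Nguyen [7] treated any constant number of squares of nonnegative linear forms. Their algorithm enumerates sets of about $(r+1)/\epsilon$ items, so it is polynomial only for bounded $r$. The scheme in [15] follows the same method. For Knapsack with several linear constraints, conditional lower bounds show that the exponent of $n$ must indeed grow with the dimension [5]. The covering counterpart of our problem is studied in [6, 15] and is not considered here.

Klimm, Pfetsch, Raber and Skutella [13] studied the binary problem with a constraint $x^TWx\le c$, where $W$ is positive semidefinite and entrywise nonnegative. They proved APX-hardness when the rank is unrestricted. They also gave a polynomial-time algorithm [13, Theorem 1] with approximation ratio

$$\varphi=\frac{\sqrt5-1}{2}\approx0.618 .$$

These works do not determine how many squares a PTAS can handle.

### 1.3. Our contribution and technique

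We show that the answer is $\Theta(\log n)$, assuming the Exponential Time Hypothesis (ETH).

**Theorem 1.** *For every $\epsilon\in(0,1)$, a $(1-\epsilon)$-approximate solution to an instance $\mathcal I$ of $r$-PACKING, or of its binary version, can be computed deterministically in time*
$$2^{O(r\log^2(2/\epsilon))}\,|\mathcal I|^{O(1/\epsilon)}.$$

**Theorem 2.** *Assume ETH. Let $\epsilon>0$, and let $\psi:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. Then $r$-PACKING has*

*(a) no polynomial-time $(\varphi+\epsilon)$-approximation on instances with $r\le\psi(n)\log n$;*

*(b) no $(\varphi+\epsilon)$-approximation with running time $2^{r/\psi(r)}|\mathcal I|^{O(1)}$.*

*This holds even for unit profits and nonnegative demands, and also for the binary version.*

Thus the linear dependence on $r$ in the exponent of Theorem 1 is optimal under ETH. Together with the algorithm of [13], the theorems also show that the achievable ratio jumps directly from $1$ to $\varphi$.

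**Corollary 1.** *Assume ETH, and let $\psi:\mathbb N\to\mathbb N$ be computable and nondecreasing. On instances of $r$-PACKING with $r\le\psi(n)\log n$, the supremum of the ratios achievable in polynomial time is $1$ if $\psi$ is bounded, and $\varphi$ otherwise.*

Since Theorem 1 needs only (4), it does not require a nonnegative factorization of the constraint matrix.

**Corollary 2.** *The problem $\max\{u^Tx: x^TWx\le c,\ x\in\{0,1\}^n\}$ with nonnegative integer data has a PTAS when $W$ is positive semidefinite of rank $O(\log n)$.*

The difficulty in Theorem 1 is to avoid the factor $r^{\Theta(r)}$ that arises from rounding all partial sums to a fine grid. We split an optimal solution recursively and guess the demands of its parts. A geometric lemma about cones satisfying (4) shows that the number of bits needed for a guess eventually decreases geometrically with the depth. For fixed $\epsilon$, a whole branch of the recursion then needs only $O(r)$ bits. This accounting resembles the divide-and-conquer method of Gurevich and Shelah [10], and the order of the recursive calls resembles recursive greedy [4]. The lemma uses the characteristic function of a cone [19] and an entropy inequality of Milman and Pajor [14]. Its conclusion is similar in form to Pisier's regular covering estimates [17].

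For Theorem 2 we adapt Feige's coverage reduction [8]. Related adaptations to nonlinear functions of the load appear in [2, 16]. To keep the number of squares small, we start from the parameterized inapproximability theorem of Guruswami, Lin, Ren, Sun and Wu [11], and we replace the partition system by a code of logarithmic length. Codes are a familiar tool in parameterized inapproximability (see, e.g., [12]). A code suffices here because a quadratic constraint involves only pairs of items.

### 1.4. Basic notions and notation

A feasible solution is *$\alpha$-approximate* if its profit is at least $\alpha\cdot\mathrm{OPT}$. A PTAS finds a $(1-\epsilon)$-approximate solution in polynomial time for each fixed $\epsilon$. ETH asserts that, for some $c>0$, 3-SAT with $m$ variables cannot be solved in time $O(2^{cm})$.

We write $|\mathcal I|$ for the encoding length of $\mathcal I$ and $\|\cdot\|$ for the Euclidean norm. Logarithms have base two, $\mathbb N=\{1,2,\dots\}$ and $[m]=\{1,\dots,m\}$. For a set $S$ of items, $d(S)=\sum_{k\in S}d_k$, and likewise for other item data. By (4), disjoint sets $S,T$ satisfy

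$$\|d(S)\|^2+\|d(T)\|^2\le\|d(S\cup T)\|^2. \tag{5}$$

Condition (4) also gives $x_k\le C$ for every feasible $x$. Replacing item $k$ by the items $(2^iu_k,2^id_k)$ with $1\le 2^i\le C$ therefore reduces $r$-PACKING to its binary version, with the same $r$ and the same optimum. So it suffices to design algorithms for binary variables. In particular, the ratio $\varphi$ of [13] applies to both versions.

## 2. APPROXIMATION SCHEME FOR $r$-PACKING

We first study a normalized problem in which a small violation of the capacity is allowed. Its items have nonzero rational demands $d_k$ satisfying (4), rational profits $u_k\ge0$ and rational linear costs $\ell_k\ge0$. Put

$$F(S)=\ell(S)+\|d(S)\|^2 .$$

A set $T$ is *admissible* if $F(T)\le1$ and $u(T)\le1$. Subsets of admissible sets are admissible. Let $K$ be the convex cone generated by the demands. Any two vectors of $K$ have a nonnegative inner product.

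### 2.1. Small nets for the cone of demands

**Lemma 1.** *There is a unit vector $z^*$, with $z^*\cdot y\ge0$ on $K$, such that the following holds for every $t>0$. Any subset of $Q=\{y\in K:z^*\cdot y\le1\}$ with pairwise distances greater than $2t(1+t)$ has at most $(1+1/t)^{2r}$ points.*

*Proof.* We work in the span of $K$, of dimension $p\le r$. The open set $Z=\{z:z\cdot d_k>0\text{ for all }k\}$ contains $\sum_kd_k$. For $z\in Z$, let

$$Q(z)=\{y\in K:z\cdot y\le1\},\qquad \Phi(z)=\int_Ke^{-z\cdot y}\,dy .$$

The body $Q(z)$ is the convex hull of $0$ and the points $d_k/(z\cdot d_k)$. Each $d_k$ belongs to a basis consisting of demands, so $\operatorname{vol}Q(z)\to\infty$ as $z$ approaches a boundary point of $Z$. Hence some $z^*$ minimizes this volume among the unit vectors of $Z$.

Writing $e^{-z\cdot y}=\int_{z\cdot y}^\infty e^{-s}ds$ and changing the order of integration gives

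$$\Phi(z)=p!\operatorname{vol}Q(z),\qquad -\nabla\Phi(z)=(p+1)!\int_{Q(z)}y\,dy .$$

By minimality, $\nabla\Phi(z^*)$ is parallel to $z^*$. Therefore the centroid $c$ of $Q=Q(z^*)$ is parallel to $z^*$. Since $0\le z^*\cdot c\le1$, we get $\|c\|\le1$.

Let $A=Q\cap((1+t)c-tQ)$. If $y\in A$, then $y+ty'=(1+t)c$ for some $y'\in Q$. As $y\cdot y'\ge0$, it follows that $\|y\|\le1+t$.

We bound the volume of $A$ by the argument of [14]. Let $X,X'$ be independent uniform points of $Q$. The vector $V=X+tX'$ has mean $(1+t)c$ and takes values in $(1+t)Q$. Its density is

$$g(v)=\frac{\operatorname{vol}(Q\cap(v-tQ))}{t^p(\operatorname{vol}Q)^2},$$

which is log-concave by the Brunn–Minkowski inequality. Two applications of Jensen's inequality give

$$\log g(\mathbb EV)\ \ge\ \mathbb E\log g(V)\ \ge\ -\log\mathbb E\frac1{g(V)}\ \ge\ -\log\operatorname{vol}((1+t)Q).$$

Thus $\operatorname{vol}A\ge(t/(1+t))^p\operatorname{vol}Q$.

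Now let $y_1,\dots,y_N\in Q$ have pairwise distances greater than $2t(1+t)$. The sets $y_i+tA$ are disjoint and lie in $(1+t)Q$. Hence $Nt^p\operatorname{vol}A\le(1+t)^p\operatorname{vol}Q$, and so $N\le(1+1/t)^{2p}$. ∎

We next compute a vector that can take the place of $z^*$. Fix $\delta\le10^{-6}$ with $1/\delta\in\mathbb N$. Let $h$ be the least integer with $2^h\ge36r^2/\delta$, and let $\beta=11/10$. For $0\le j\le h$, define

$$\sigma_j=3\cdot2^{-j},\qquad t_j=\delta\beta^j,\qquad \theta_j=16\sigma_jt_j(1+t_j),\qquad N_j=(1+1/t_j)^{2r}. \tag{6}$$

Only $O(\log(1/\delta))$ indices have $t_j<1$, and the sum of $1/t_j$ over the other indices is $O(1)$. Consequently,

$$\prod_{j<h}N_j\le2^{O(r\log^2(1/\delta))}. \tag{7}$$

**Lemma 2.** *Let $B=K\cap[-1,1]^r$. In time $(1/\delta)^{O(r)}$ times a polynomial in the input size, one can compute $z\in K$ with $\|z\|\le2$ and sets $Y_j\subseteq B$, $0\le j<h$, with the following properties. We have $|Y_j|\le2N_j$, and every $y\in B$ with $z\cdot y\le\sigma_j$ is within distance $\theta_j$ of $Y_j$.*

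*Proof.* Start with $z=0$. For the current $z$, we try to build each $Y_j$ as follows.

Tile $\mathbb R^r$ by closed cubes of side $\theta_j/(2\lceil\sqrt r\rceil)$. Their diameter is at most $\theta_j/2$. Call a cube *active* if it meets the convex set $B_j=\{y\in B:z\cdot y\le\sigma_j\}$. To test a cube, we minimize $z\cdot y$ over its intersection with $B$. This is a linear program in the coefficients of the $d_k$. For an active cube, a basic optimal solution supplies a point of $B_j$ in that cube.

By convexity of $B_j$, the intersection graph of the active cubes is connected. Its degrees are less than $3^r$. Explore this graph from a cube containing $0$. Add the point of each explored cube to $Y_j$ if its distance from all points already in $Y_j$ exceeds $\theta_j/2$. Abort as soon as $|Y_j|>2N_j$.

Every explored cube lies in a ball of radius $\theta_j$ around a point of $Y_j$. By comparing volumes, such a ball contains $2^{O(r)}$ cubes. So at most $2^{O(r)}N_j$ cubes are tested. If the search does not abort, then $Y_j$ has the required properties.

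Suppose that a search aborts. Its points have pairwise distances greater than $4\sigma_j\cdot2t_j(1+t_j)$. By Lemma 1, scaled by $4\sigma_j$, at most $N_j$ of them satisfy $z^*\cdot y\le4\sigma_j$. Their mean $m$ therefore satisfies $z^*\cdot m\ge2\sigma_j$. Since $m\in B_j$,

$$(z^*-z)\cdot m\ge\sigma_j\ge2^{-h},\qquad\|m\|^2\le r .$$

As in the relaxation method for linear inequalities [1], replace $z$ by $z+2^{-h}m/r$ and restart all searches. This keeps $z$ in $K$ and decreases $\|z^*-z\|^2$ by at least $4^{-h}/r$. The initial value of this quantity is $1$. Hence there are at most $r4^h$ restarts, and $\|z\|\le2$ throughout.

The feasible regions of the linear programs do not depend on $z$. All selected points therefore have encoding length polynomial in the input size and $\log(1/\delta)$. The vector $z$ is a sum of at most $r4^h$ scaled means, each of at most $2N_0+1$ such points. Since $N_0$ and $r4^h$ are at most $(1/\delta)^{O(r)}$, the time bound holds in the bit model. ∎

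With $z$ from Lemma 2, define the *mass* of item $k$ as

$$\mu_k=z\cdot d_k+\|d_k\|_1/r>0 .$$

We claim that

$$\|d(S)\|\le r\mu(S)\ \text{ for every }S,\qquad \mu(T)\le\sigma_0\ \text{ for every admissible }T. \tag{8}$$

The first inequality follows from the triangle inequality. For the second, consider the positive semidefinite matrix $M=\sum_{k\in T}d_kd_k^T/\|d_k\|$. Using (4) and the Cauchy–Schwarz inequality,

$$\frac1r\Big(\sum_{k\in T}\|d_k\|\Big)^2=\frac{(\operatorname{tr}M)^2}{r}\le\operatorname{tr}(M^2)=\sum_{k,l\in T}\frac{(d_k\cdot d_l)^2}{\|d_k\|\|d_l\|}\le\sum_{k,l\in T}d_k\cdot d_l\le1 .$$

Thus $\sum_{k\in T}\|d_k\|_1\le r$. Also $z\cdot d(T)\le2$, so $\mu(T)\le3=\sigma_0$.

### 2.2. The recursive search

Put

$$\tau=\delta2^{-h},\qquad\eta_j=\delta\beta^{-j},\qquad\gamma_j=\sum_{i=j}^{h-1}\eta_i\le11\delta .$$

For $w\in K$, define

$$f_w(S)=F(S)+2w\cdot d(S),\qquad g_{j,w}(S)=f_w(S)-\gamma_j\|d(S)\|^2 .$$

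The value $f_w(S)$ is the cost of adding $S$ to a background demand $w$. Note that $g_{j,w}(S)\ge\|d(S)\|^2/2$. For disjoint sets $R,S$,

$$f_w(R\cup S)=f_w(R)+f_{w+d(R)}(S). \tag{9}$$

To avoid using an item twice, we build solutions in increasing order of indices. For $S\subseteq\{a+1,\dots,n\}$, let $e_a(S)=\max(S\cup\{a\})$. We use two subroutines.

**Trimming.** Given a family $\mathcal S$ of subsets of $\{a+1,\dots,n\}$, the routine $\mathrm{Trim}(j,a,w,\mathcal S)$ discards the sets with $g_{j,w}(S)>\|w\|^2+4$. It groups the others by the pair

$$\big(\lfloor\min\{u(S),1\}/\tau\rfloor,\ \lfloor g_{j,w}(S)/\tau\rfloor\big)$$

and returns, from each group, one set with the smallest $e_a(S)$.

**Base case.** The routine $\mathrm{Base}(a,w)$ considers all integers $b,P$ with $a\le b\le n$ and $0\le P\le n/\tau$. For each pair it returns a set $S\subseteq\{a+1,\dots,b\}$, if one exists, that minimizes the linear function $\ell(S)+2w\cdot d(S)$ subject to

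$$\sum_{k\in S}\lfloor nu_k/\tau\rfloor=P,\qquad\sum_{k\in S}\lfloor n\mu_k/\sigma_h\rfloor\le n. \tag{10}$$

The usual Knapsack dynamic program does this with a number of operations polynomial in $n$ and $1/\tau$.

---

**Algorithm 1** $\mathrm{Search}(j,a,w)$

**Require:** A depth $j\in\{0,\dots,h\}$, an index $a\in\{0,\dots,n\}$ and a vector $w\in K$

**Ensure:** A family of subsets of $\{a+1,\dots,n\}$

1. **if** $j=h$ **then return** $\mathrm{Trim}(h,a,w,\mathrm{Base}(a,w))$
2. $\mathcal S\leftarrow\emptyset$
3. **for** each $(y_1,y_2)\in Y_j\times Y_j$ **do**
4. &emsp; $w_1\leftarrow w+y_1$
5. &emsp; **for** each $S_1\in\mathrm{Search}(j+1,a,w_1)$ **do**
6. &emsp;&emsp; $a_1\leftarrow e_a(S_1)$; $\ w_2\leftarrow w+d(S_1)+y_2$
7. &emsp;&emsp; **for** each $S_2\in\mathrm{Trim}(j+1,a_1,w_2,\{\emptyset,\{a_1+1\},\dots,\{n\}\})$ **do**
8. &emsp;&emsp;&emsp; $a_2\leftarrow e_{a_1}(S_2)$; $\ w_3\leftarrow w+d(S_1)+d(S_2)$
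9. &emsp;&emsp;&emsp; **for** each $S_3\in\mathrm{Search}(j+1,a_2,w_3)$ **do** add $S_1\cup S_2\cup S_3$ to $\mathcal S$
10. **return** $\mathrm{Trim}(j,a,w,\mathcal S)$

---

**Lemma 3.** *Let $c_0=4\cdot10^5$. For every admissible $T$, the family $\mathrm{Search}(0,0,0)$ contains a set $S$ with*
$$u(S)\ge u(T)-c_0\delta,\qquad F(S)\le F(T)+c_0\delta .$$
*The family is computed in time $2^{O(r\log^2(1/\delta))}$ times a polynomial in the input size.*

*Proof.* Fix $j,a,w$, and let $S,T\subseteq\{a+1,\dots,n\}$ with $T$ admissible. Say that $S$ *replaces $T$ with loss $E$* if $e_a(S)\le e_a(T)$, $u(S)\ge u(T)-E$, and

$$f_w(S)\le f_w(T)+\gamma_j\big(\|d(S)\|^2+\|d(T)\|^2\big)+E. \tag{11}$$

If $E\le1$, then (11) gives

$$g_{j,w}(S)\le1+2\|w\|+\gamma_j+E\le\|w\|^2+4 .$$

So Trim does not discard $S$ in its first step, and the set kept from the group of $S$ replaces $T$ with loss $E+\tau$.

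Define $E_h=2\tau$ and $E_j=2E_{j+1}+2\tau+6\theta_j^2/\eta_j$ for $j<h$. By (6), $\theta_j\le96\delta(\beta^2/2)^j$. Since $\beta^5/2<0.81$,

$$E_j\le E_0\le4\delta+6\cdot96^2\,\delta\sum_{i\ge0}(\beta^5/2)^i\le3\cdot10^5\,\delta<1. \tag{12}$$

We prove the following claim by downward induction on $j$.

*If $T\subseteq\{a+1,\dots,n\}$ is admissible and $\mu(T)\le\sigma_j$, then some member of $\mathrm{Search}(j,a,w)$ replaces $T$ with loss $E_j$.*

Let $j=h$. Take $b=e_a(T)$ and the value of $P$ for which $T$ satisfies (10). The set $S$ found by Base has $u(S)\ge u(T)-\tau$ and $\mu(S)\le2\sigma_h$. Its linear cost is at most that of $T$. By (8), $\|d(S)\|^2\le36r^24^{-h}\le\tau$. Hence $S$ replaces $T$ with loss $\tau$, and the loss after trimming is $2\tau$.

Now let $j<h$. Split $T$ at its median by mass into consecutive parts $T_1,T_2,T_3$, with $|T_2|\le1$ and $\mu(T_1),\mu(T_3)\le\sigma_{j+1}$. The demand of any subset of $T$ lies in $B$ and has inner product at most $\sigma_j$ with $z$. By Lemma 2, there are $y_1,y_2\in Y_j$ within distance $\theta_j$ of $d(T_2\cup T_3)$ and $d(T_3)$, respectively. Consider this iteration of Step 3.

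By induction, Step 5 offers a set $S_1$ that replaces $T_1$ with loss $E_{j+1}$. All items of $T_2\cup T_3$ come after $a_1$, so $T_2$ is in the list trimmed in Step 7. That step therefore offers a set $S_2$ that replaces $T_2$ with loss $\tau$. All items of $T_3$ come after $a_2$, so by induction Step 9 offers a set $S_3$ that replaces $T_3$ with loss $E_{j+1}$. The $i$-th replacement refers to depth $j+1$ and the vector $w_i$. Denote its loss by $E^{(i)}$.

Consider the disjoint unions

$$H_0=T,\quad H_1=S_1\cup T_2\cup T_3,\quad H_2=S_1\cup S_2\cup T_3,\quad H_3=S=S_1\cup S_2\cup S_3 .$$

The true background for the $i$-th replacement is $v_i=w+d(H_i\setminus S_i)$, and $\|v_i-w_i\|\le\theta_j$. We use (9), (11) and the inequality $2\theta_js\le\eta_js^2+\theta_j^2/\eta_j$ to obtain

$$
\begin{aligned}
f_w(H_i)-f_w(H_{i-1})&=f_{v_i}(S_i)-f_{v_i}(T_i)\\
&\le f_{w_i}(S_i)-f_{w_i}(T_i)+2\theta_j\big(\|d(S_i)\|+\|d(T_i)\|\big)\\
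&\le(\gamma_{j+1}+\eta_j)\big(\|d(S_i)\|^2+\|d(T_i)\|^2\big)+E^{(i)}+2\theta_j^2/\eta_j .
\end{aligned}
$$

Sum over $i=1,2,3$, and use (5) together with $\gamma_{j+1}+\eta_j=\gamma_j$. This gives (11) with $E=E_j-\tau$. Also $e_a(S)\le e_a(T)$ and $u(S)\ge u(T)-2E_{j+1}-\tau$. Trimming adds $\tau$ to the loss, which proves the claim.

By (8), the claim applies at the root to every admissible $T$. A set $S$ returned there has $\|d(S)\|^2\le8$. Hence $F(S)\le F(T)+99\delta+E_0$ and $u(S)\ge u(T)-E_0$, and (12) gives the stated bounds.

It remains to bound the running time. Every set kept by Trim with background $w$ has $\|d(S)\|\le2\|w\|+3$, and net points have norm at most $\sqrt r$. If a call has $\|w\|\le D$ with $D\ge3\sqrt r$, it follows in turn that $\|w_1\|\le2D$, $\|w_2\|\le7D$ and $\|w_3\|\le21D$. So all backgrounds have norm at most $3\sqrt r\cdot21^h=(r/\delta)^{O(1)}$.

Every trimmed family therefore has at most $\Gamma=(r/\delta)^{O(1)}$ members, independently of $n$. A call at depth $j$ makes at most $4N_j^2(1+\Gamma^2)$ recursive calls. By (7), the total number of calls is at most

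$$\Gamma^{O(h)}\prod_{j<h}N_j^2\le 2^{O(\log^2(r/\delta))}\,2^{O(r\log^2(1/\delta))}=2^{O(r\log^2(1/\delta))}.$$

Each background is a sum of $O(h)$ net points and $O(h)$ demands of sets. The remaining work in a call, including arithmetic, is thus at most $(1/\delta)^{O(r)}$ times a polynomial. ∎

### 2.3. Restoring feasibility

As in [7, 9, 15], we enumerate the most profitable items of an optimal solution. Their number can now be chosen independently of $r$.

*Proof of Theorem 1.* Consider a binary instance, and assume $\mathrm{OPT}>0$. Let $\lambda=\lceil2/\epsilon\rceil$ and $\delta=1/(6c_0\lambda)$. We try all sets of at most $\lambda$ items, so we may suppose that an optimal set $S^*$ has more than $\lambda$ items.

We guess the set $H$ of the $\lambda$ most profitable items of $S^*$, and a power of two $U$ with $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$. There are $|\mathcal I|^{O(1/\epsilon)}$ guesses. Keep only the items outside $H$ whose profit is at most the smallest profit in $H$. Each has profit at most $\mathrm{OPT}/\lambda$, and they include $T=S^*\setminus H$.

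By (5), $R=C^2-\|d(H)\|^2$ is a positive integer. Put $\rho=\lceil\sqrt R\rceil$ and $b=R/\rho^2\in[1/4,1]$. Form the normalized problem with demands $d_k/\rho$, linear costs $2d(H)\cdot d_k/\rho^2$ and profits $u_k/U$. Then $H\cup S$ is feasible exactly when $F(S)\le b$, and $T$ is admissible. Lemma 3 supplies a set $S$ such that, in the original profits,

$$u(S)\ge u(T)-2c_0\delta\,\mathrm{OPT},\qquad F(S)\le(1+4c_0\delta)\,b. \tag{13}$$

We repair every set in the computed family as follows. While the current set $S'$ has $F(S')>b$, delete an item $k$ that minimizes $u_k/\Delta_k$, where $\Delta_k=F(S')-F(S'\setminus\{k\})>0$.

By (4), $\sum_{k\in S'}\Delta_k\ge F(S')$. The deleted item thus satisfies $u_k/\Delta_k\le u(S')/F(S')$, so a deletion that leaves a nonempty set does not decrease $u(S')/F(S')$. When we start from the set in (13), the last infeasible set, if there is one, has profit at least $u(S)b/F(S)\ge(1-4c_0\delta)u(S)$. The final deletion costs at most $\mathrm{OPT}/\lambda$. Adding $H$, we obtain a feasible solution of profit at least

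$$\Big((1-4c_0\delta)(1-2c_0\delta)-\frac1\lambda\Big)\mathrm{OPT}\ \ge\ \Big(1-\frac2\lambda\Big)\mathrm{OPT}\ \ge\ (1-\epsilon)\mathrm{OPT}.$$

We return the best feasible solution found. The time bound follows from Lemma 3. ∎

*Proof of Corollary 2.* Let $W$ have rank $r$. A rational $LDL^T$ factorization expresses $W$ as the Gram matrix of vectors in $\mathbb R^r$, whose coordinates are rational multiples of square roots of rationals. Let $\zeta=1/(2n)$. In polynomial time, approximate these vectors by rational ones so that every inner product changes by at most $\zeta^2$. Then append a coordinate equal to $\zeta$ to each vector.

The resulting vectors $d_k\in\mathbb Q^{r+1}$ satisfy $W_{kl}\le d_k\cdot d_l\le W_{kl}+1/(2n^2)$, so (4) holds. Choose a rational $C$ with $c+\frac12\le C^2<c+1$. For binary $x$, the conditions $x^TWx\le c$ and $\|\sum_kx_kd_k\|^2\le C^2$ are equivalent. Clear denominators and apply Theorem 1. ∎

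## 3. LOWER BOUND FOR $r$-PACKING

A *projection game* consists of a bipartite multigraph $(A,B,E)$ without isolated vertices, a nonempty label set $\Sigma_a$ for each $a\in A$, a common label set $\Sigma$ for $B$ with $|\Sigma|\ge2$, and a map $\pi_e:\Sigma_a\to\Sigma$ for each edge $e=(a,b)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $a$ to the label of $b$. The *value* of the game is the largest fraction of edges satisfied by a labeling. The game is *left-regular* if all vertices of $A$ have the same degree. We write $N$ for the size of an input.

We use two published results.

* **Parameterized inapproximability** [11, Theorem 1.2]. Under ETH, there is $\epsilon_0>0$ with the following property. No algorithm running in time $f(k)N^{O(1)}$, with $f$ computable, distinguishes satisfiable systems of two-variable constraints on $k$ variables from systems in which every assignment violates at least an $\epsilon_0$ fraction of the constraints.
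* **Parallel repetition** [18]. For all $\epsilon_1,\kappa>0$ there is an integer $t$, independent of the label sets, such that the $t$-fold parallel repetition of any projection game of value at most $1-\epsilon_1$ has value at most $\kappa$.

They have the following standard consequence.

**Lemma 4.** *Assume ETH and fix $\kappa\in(0,1)$. No algorithm running in time $f(|E|)N^{O(1)}$, with $f$ computable, distinguishes left-regular projection games of value $1$ from those of value at most $\kappa$.*

*Proof.* Take a system with $k$ variables and $m$ constraints. If a pair of variables carries $m'$ constraints, replace them by $\lceil k^2m'/m\rceil$ copies of their conjunction. At most $2k^2$ constraints remain. Satisfiability is preserved, and a violated fraction of at least $\epsilon_0$ stays at least $\epsilon_0/2$.

We may assume that each constraint has a satisfying pair and that each variable occurs in a constraint. Let $A$ be the set of constraints, labeled by their satisfying pairs, and let $B$ be the set of variables. Join each constraint to its two variables by the coordinate projections. This game is left-regular. Its value is $1$ in the satisfiable case and at most $1-\epsilon_0/4$ in the other case. A constant number $t$ of repetitions gives a left-regular game of polynomial size with the required gap and at most $(4k^2)^t$ edges. ∎

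Fix an integer $\nu\ge2$ and put

$$\xi=1/\nu,\qquad q=4^\nu,\qquad\Delta=q/\xi,\qquad\kappa=\xi/\Delta^2 .$$

We transform a left-regular projection game into an instance of $r$-PACKING.

**The code.** Let $M$ be the least perfect square with $M\ge\log|\Sigma|$. We choose words $c(s)\in[q]^M$, $s\in\Sigma$, such that any two agree in at most $\xi M$ positions. A given word agrees in more than $\xi M$ positions with at most $2^Mq^{(1-\xi)M}=q^M/2^M$ words. Greedy selection therefore finds at least $2^M\ge|\Sigma|$ suitable words. Since $q$ is constant and $M=O(\log|\Sigma|)$, this takes polynomial time.

**The squares.** Consider the following experiment.

1. Choose $b\in B$ with probability $\deg(b)/|E|$.
2. Choose edges $e_1,\dots,e_q$ at $b$ independently and uniformly. Let $a_1,\dots,a_q$ be their endpoints in $A$.
3. Choose a position $p\in[M]$ uniformly and independently.

The probability of each outcome of the first two steps is a multiple of $1/G$, where $G=(|E|!)^q$. By repeating outcomes, we represent the experiment by $r=GM$ equally likely outcomes, and we create one coordinate for each. As $q$ is even, $r$ is a perfect square. Set $C=\sqrt r$.

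**The items.** For each $a\in A$ and $s\in\Sigma_a$ there is an item $(a,s)$ of profit $1$. Its demand in the coordinate of a given outcome is

$$\big|\{i\in[q]:\ a_i=a\ \text{ and }\ c(\pi_{e_i}(s))_p=i\}\big| .$$

This demand vector is nonnegative. It is nonzero, because the entry equals $1$ when $e_1=\dots=e_q$ is an edge at $a$.

**Lemma 5.** *If the game has value $1$, the instance has a binary solution of profit $|A|$. If the game has value at most $\kappa$, every feasible integer solution has profit at most $(\varphi+2\xi)|A|$.*

*Proof.* For a nonnegative integer vector $x$ and an edge $e=(a,b)$, write

$$X_a=\sum_{s\in\Sigma_a}x_{a,s},\qquad L_i(e,p)=\sum_{s:\ c(\pi_e(s))_p=i}x_{a,s}.$$

Thus $\sum_iL_i(e,p)=X_a$. The total demand in a random coordinate is $L=\sum_iL_i(e_i,p)$, and $x$ is feasible exactly when $\mathbb EL^2\le1$.

Suppose that a labeling $(s_v)$ satisfies all edges, and select the items $(a,s_a)$. In every outcome, $\pi_{e_i}(s_{a_i})=s_b$ for all $i$. So only the index $i=c(s_b)_p$ contributes, and $L=1$. This proves the first assertion.

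Now let the value be at most $\kappa$, and let $x$ be feasible. Let $e=(a,b)$ and $e'=(a',b)$ be distributed as $e_1$ and $e_2$. Each is a uniform edge, and $a$ is uniform in $A$ by left-regularity. The profit of $x$ is $|A|\cdot\mathbb EX_a$. All pairs $(e_i,e_j)$ with $i\ne j$ have the same distribution, so

$$\mathbb EL^2=\mathbb E\sum_iL_i(e,p)^2+\mathbb E\sum_{i\ne j}L_i(e,p)L_j(e',p). \tag{14}$$

The first term is at least $\mathbb EX_a^2/q$, which gives $\mathbb EX_a^2\le q$. Delete all items at vertices with $X_a>\Delta$. This preserves feasibility and lowers $\mathbb EX_a$ by at most $q/\Delta=\xi$. From now on $x$ denotes the reduced solution, and $\alpha=\mathbb EX_a$. It suffices to prove $\alpha\le\varphi+\xi$.

The numbers $L_i(e,p)$ are integers, so the first term of (14) is at least $\alpha$. In particular, $\alpha\le1$. The second term equals

$$\mathbb E_{e,e'}\sum_{s,s'}x_{a,s}\,x_{a',s'}\Pr_p\big[c(\pi_e(s))_p\ne c(\pi_{e'}(s'))_p\big].$$

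By the choice of the code, it is at least $(1-\xi)(\mathbb E[X_aX_{a'}]-Z)$, where

$$Z=\mathbb E_{e,e'}\sum_{s,s':\ \pi_e(s)=\pi_{e'}(s')}x_{a,s}\,x_{a',s'} .$$

Since $e$ and $e'$ are independent given $b$, we have $\mathbb E[X_aX_{a'}]=\mathbb E_b\big(\mathbb E[X_a\mid b]\big)^2\ge\alpha^2$.

To bound $Z$, define for $v\in\Sigma$

$$y_b(v)=\mathbb E\Big[\sum_{s:\ \pi_e(s)=v}x_{a,s}\ \Big|\ b\Big].$$

Then $\sum_vy_b(v)\le\Delta$, and hence

$$Z=\mathbb E_b\sum_vy_b(v)^2\le\Delta\,\mathbb E_b\max_vy_b(v).$$

Label each $b$ by a maximizer of $y_b$. Label each $a$ randomly so that every $s\in\Sigma_a$ has probability at least $x_{a,s}/\Delta$; this is possible because $X_a\le\Delta$. The expected fraction of satisfied edges is at least $\mathbb E_b\max_vy_b(v)/\Delta$, and it cannot exceed $\kappa$. Therefore $Z\le\Delta^2\kappa=\xi$.

Substituting these estimates into (14) gives

$$1\ \ge\ \alpha+(1-\xi)(\alpha^2-\xi)\ \ge\ \alpha+\alpha^2-2\xi .$$

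We have $\varphi+\varphi^2=1$, and the derivative of $\alpha+\alpha^2$ exceeds $2$ for $\alpha\ge\varphi$. Hence $\alpha\le\varphi+\xi$. ∎

*Proof of Theorem 2.* Choose $\nu$ with $2\xi<\epsilon$. By Lemma 5, a $(\varphi+\epsilon)$-approximation for either version of $r$-PACKING distinguishes the two cases of Lemma 4. The construction takes time $f(|E|)N^{O(1)}$ for a computable $f$, and

$$r=GM\le G'\log N,$$

where $G'$ is a computable function of $|E|$. Let $n_0$ be the least integer with $\psi(n_0)\ge G'$. It is also computable from $|E|$.

For (a), duplicate items until $n\ge\max\{N,n_0\}$. Both assertions of Lemma 5 remain true, because the second allows arbitrary multiplicities. Now $r\le\psi(n)\log n$. A polynomial-time algorithm for such instances would contradict Lemma 4.

For (b), either $r\ge n_0$, in which case $2^{r/\psi(r)}\le2^{r/G'}\le N$, or $r<n_0$, in which case $2^{r/\psi(r)}\le2^{n_0}$. In both cases the running time is bounded by a computable function of $|E|$ times a polynomial in $N$. This again contradicts Lemma 4. ∎

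Corollary 1 follows from Theorem 1 when $\psi$ is bounded. When $\psi$ is unbounded, it follows from Theorem 2(a) and [13, Theorem 1], applied to the matrix $W=(d_k\cdot d_l)_{k,l}$ after the reduction in Section 1.4.

## 4. CONCLUSION

For demands with pairwise nonnegative inner products, the PTAS for PACKING extends from two squares to $O(\log n)$ squares. Under ETH it extends no further in the sense of Corollary 1: once the number of squares may exceed $\log n$ by an unbounded computable nondecreasing factor, the best ratio is $(\sqrt5-1)/2$.

Two questions remain. Our bounds match in $r$ for fixed $\epsilon<1-\varphi$, but we do not know the optimal joint dependence on $r$ and $\epsilon$. We also do not know whether the same threshold holds when there are several quadratic constraints, as in [7].
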